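\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\title{Monotone growth of Cover--Efron cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{{\mathbb R}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}\,}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
A Cover--Efron cone is the positive hull of $N$ independent random vectors in $\R^d$, with a common even distribution vanishing on linear hyperplanes, conditioned not to be the whole space. Hug and Schneider showed that the expected proportion of $k$-tuples of generators spanning a face decreases with $N$. We ask whether the cones themselves are monotone. We construct them without conditioning and deduce that the cones for all $N$ can be grown by adding one generator at a time. The proportion of faces decreases in the increasing convex order. It need not decrease stochastically, but there is a growth process along which its largest increase after time $N$ has expectation $O(N^{-1/4})$, uniformly in $k<d\le N$ and in the distribution.
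\end{abstract}

\section{Introduction}\label{sec1}

An inequality between two expectations is often explained by a coupling in which it holds for the random objects themselves. We look for such couplings in the case of random convex cones.

Throughout, $d\ge 2$, and $X_1,X_2,\dots$ are independent random vectors in $\R^d$ whose common distribution $\phi$ is even and vanishes on all linear hyperplanes. The Cover--Efron cone $C_N$ of \cite{CE67} has the distribution of $\pos\{X_1,\dots,X_N\}$, given that this cone is not $\R^d$. Its polar is distributed as a uniformly chosen cell of the tessellation by $X_1^\perp,\dots,X_N^\perp$, the Schl\"afli cone; see \cite{HS16}. For $1\le k<d\le N$, let $f_k$ count the $k$-dimensional faces, and put
$$ Q_N:=\frac{f_k(C_N)}{\binom{N}{k}},\qquad \mu_N:=\bE Q_N.$$
The number $\mu_N$ is independent of $\phi$. Its thresholds in high dimensions were studied in \cite{HS20,GKT20,HS21}, after Donoho and Tanner \cite{DT10} had treated the cones without conditioning. As a tool for the critical cases, Hug and Schneider \cite[Theorem 1]{HS21} proved, by estimating sums of binomial coefficients, that
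\begin{equation}\label{1.1}
\mu_{N+1}<\mu_N \qquad\mbox{for } N>d.
\end{equation}

Is there a monotonicity of the cones behind (\ref{1.1})? Can $C_{N+1}$ be obtained from $C_N$ by adding one generator? And does the random quotient $Q_N$ decrease, or only its mean?

The obstacle is that the conditioning changes with $N$. If a uniformly chosen generator of $C_{N+1}$ is deleted, the remaining cone has a density proportional to $1-\phi(C)$ with respect to the distribution of $C_N$. Small cones are thus favored, which is the wrong direction for an inclusion $C_N\subset C_{N+1}$. Without evenness, a nested coupling need not exist (Proposition \ref{P1}).

In Section \ref{sec3} we construct $C_N$ explicitly, without conditioning (Theorem \ref{T1}). The construction yields cones $C_1\subset C_2\subset\cdots$ which grow by one generator at a time. Hence every functional that is increasing under inclusion is stochastically increasing in $N$, and so is the difference $\binom Nk-f_k(C_N)$ considered in \cite{HS21}. Section \ref{sec4} gives a second growth rule, which receives the vectors $X_N$ one by one and only chooses their signs (Theorem \ref{T2}).

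We then turn to the quotient. Theorem \ref{T3} extends (\ref{1.1}), in its weak form, to
\begin{equation}\label{1.2}
\bE\psi(Q_{N+1})\le\bE\psi(Q_N)\qquad\mbox{for all increasing convex }\psi .
\end{equation}
In particular, all moments of the quotient decrease. Convexity cannot be omitted, already for $d=3$. Nevertheless, the quotient is almost monotone along the paths of a suitable growth process: Theorem \ref{T4} shows that
\begin{equation}\label{1.3}
\bE\sup_{N\le m\le n}(Q_n-Q_m)\le c\,N^{-1/4},
\end{equation}
with an absolute constant $c$. This holds also in situations where $Q_N$ does not concentrate around its mean.

The monotonicity results for face numbers of random polytopes in \cite{DGGMR13,BGT17} concern expectations. Distributional results on Cover--Efron cones are known for rotation invariant $\phi$. Kabluchko \cite{Kab26} proved, among other things, a limit theorem for face numbers when $N-d$ and $d-k$ are fixed. Kabluchko, Temesvari and Th\"ale \cite{KTT21} found the limit of the rescaled Schl\"afli cone as $N\to\infty$, and they name the absence of a convenient representation of this cone as their main obstacle. The problem of growing uniform random objects step by step has been studied for trees by Luczak and Winkler \cite{LW04}.

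Two of our tools come from elsewhere. Section \ref{sec3} adapts the classical device of assigning to a cell its lowest vertex, which is used for Poisson hyperplane mosaics in \cite[Section 10.4]{SW08}. Section \ref{sec4} rests on a density bound of Rubinstein, Bartlett and Rubinstein \cite{RBR09} from learning theory, and on the idea of Haussler, Littlestone and Warmuth \cite{HLW94} to turn such bounds into randomized orientations of a graph.

\section{Preliminaries}\label{sec2}

The words increasing and decreasing are used in the weak sense, and all functions are assumed to be measurable. Finite sets of vectors are always in general position, that is, any $d$ or fewer of the vectors are linearly independent. For our random sets this holds almost surely. Such a set $A$ is {\em pointed} if it lies in an open halfspace with the origin on its boundary; equivalently, $\pos A\ne\R^d$. By Schl\"afli's formula \cite[Lemma 8.2.1]{SW08}, the set $\{\eps_1x_1,\dots,\eps_Nx_N\}$ is pointed for exactly
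$$ C(N,d):=2\sum_{j=0}^{d-1}\binom{N-1}{j}$$
sign vectors $\eps\in\{-1,1\}^N$. Hence $\{X_1,\dots,X_N\}$ is pointed with the Wendel probability
$$ P_{d,N}:=2^{-N}C(N,d)=\bP(\xi_{N-1}\le d-1),$$
where $\xi_m$ is binomial with parameters $m$ and $1/2$. We note that $P_{d,N}\ge 1/2$ for $N\le 2d$. A random set distributed as $\{X_1,\dots,X_N\}$, given that this set is pointed, is called a {\em Cover--Efron sample} of size $N$.

A proper subset $I$ of $A$ is a {\em face} of $A$ if some linear functional vanishes on $I$ and is positive on $A\setminus I$. A face is linearly independent, and perturbing the functional shows that its subsets are faces. In particular, only pointed sets have faces. For $1\le k<d$, the faces with $k$ elements correspond bijectively to the $k$-faces of $\pos A$. A $k$-set $I$ is a face if and only if the image of $A\setminus I$ in $\R^d/\lin I$ is pointed. This gives the known formula
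\begin{equation}\label{2.1}
\mu_n=\frac{\pi_n}{P_{d,n}},\qquad \pi_n:=P_{d-k,n-k}.
\end{equation}

Fix $k\in\{1,\dots,d-1\}$. For $|A|\ge d$, let $Q(A)$ be the proportion of faces among the $k$-subsets of $A$. For $|A|>d$ and $x\in A$, put $A^x:=(A\setminus\{x\})\cup\{-x\}$. Among the $k$-subsets of $A\setminus\{x\}$, let $q(A,x)$ be the proportion of faces of $A$, and let $r(A,x)=r(A^x,-x)$ be the proportion of common faces of $A$ and $A^x$.

\begin{lemma}\label{L1}
If $|A|=n>d$ and $x\in A$, then
\begin{align}
\sum_{y\in A}q(A,y)&=nQ(A),\label{2.2}\\
Q(A\setminus\{x\})&=q(A,x)+q(A^x,-x)-r(A,x),\label{2.3}\\
Q(A)&\ge\Big(1-\frac kn\Big)q(A,x)+\frac kn\,r(A,x)\ge r(A,x).\label{2.4}
\end{align}
\end{lemma}

\begin{proof}
Double counting gives (\ref{2.2}). Let $I$ be a $k$-subset of $S:=A\setminus\{x\}$. The functionals showing that $I$ is a face of $S$ form an open subset of the annihilator of $I$, and $x\notin\lin I$. Thus $I$ is a face of $S$ if and only if it is a face of $A$ or of $A^x$. This gives (\ref{2.3}).

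We have $Q(A)=(1-\frac kn)q(A,x)+\frac kn\ell$, where $\ell$ is the proportion of $(k-1)$-sets $I'\subset S$ for which $I'\cup\{x\}$ is a face of $A$. If $I$ is a common face of $A$ and $A^x$, a positive combination of the two functionals shows that $I\cup\{x\}$ is a face of $A$. Then so is $I'\cup\{x\}$ for all $I'\subset I$. Choosing $I$ at random and deleting a random element, we get $\ell\ge r(A,x)$. Since also $q(A,x)\ge r(A,x)$, this proves (\ref{2.4}).
\end{proof}

\section{A construction without conditioning}\label{sec3}

Let $U_0,\dots,U_d,W_1,W_2,\dots$ be independent with distribution $\phi$. Almost surely, there is a unique choice of $Y_i\in\{U_i,-U_i\}$, $i=0,\dots,d-1$, such that
$$ U_d\in\pos\{Y_0,\dots,Y_{d-1}\}.$$
Let $Z_i\in\{W_i,-W_i\}$ lie on the same side of the hyperplane $\lin\{Y_1,\dots,Y_{d-1}\}$ as $Y_0$. For $0\le j<\min\{d,N\}$, put
$$ A_{N,j}:=\{Y_0,\dots,Y_j,Z_1,\dots,Z_{N-1-j}\}.$$
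Finally, let $J_N$ be independent of these vectors and distributed as $\xi_{N-1}$ given $\xi_{N-1}\le d-1$, so that
$$ \bP(J_N=j)=\frac{2}{C(N,d)}\binom{N-1}{j},\qquad j=0,\dots,d-1.$$

\begin{theorem}\label{T1}
For each $N\ge 1$, the set $A_N:=A_{N,J_N}$ is a Cover--Efron sample of size $N$. Given $A_N$, the vector $Y_0$ is uniformly distributed in $A_N$. Moreover, the sequence $(J_N)_{N\ge 1}$ can be chosen, independently of the vectors, such that $A_1\subset A_2\subset\cdots$.
\end{theorem}

\begin{proof}
First we enumerate the pointed signings of a fixed set. Let the vectors $x_0,\dots,x_{N-1}$, $a_1,\dots,a_d$ be in general position, and put $L_l:=\lin\{a_{l+2},\dots,a_d\}$ for $-1\le l\le d-1$. Let $s\in\{-1,1\}$ and $B\subset\{1,\dots,N-1\}$ with $j:=|B|\le d-1$. The vectors $x_i$, $i\in B\cup\{0\}$, together with $a_{j+2},\dots,a_d$, form a basis. Let $\lambda_i$ be the coordinate functional belonging to $x_i$. We define $\eps=\eps(B,s)$ by
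$$ \eps_i:=\sgn\lambda_i(sa_{j+1})\quad\mbox{for }i\in B\cup\{0\},\qquad \eps_i:=\eps_0\sgn\lambda_0(x_i)\quad\mbox{otherwise}.$$
By general position, none of these signs is zero. We claim that $(B,s)\mapsto\eps(B,s)$ is a bijection onto the set of all $\eps$ for which the vectors $y_i:=\eps_ix_i$ form a pointed set.

The functional $v:=\eps_0\lambda_0$ vanishes on $L_j$ and at the $y_i$ with $i\in B$. It is positive at the other $y_i$, and $v(y_0)=1$. Hence $v+t\sum_{i\in B}\eps_i\lambda_i$ is positive at all $y_i$ for small $t>0$, so that the set is pointed. There are $C(N,d)$ pairs $(B,s)$. By Schl\"afli's formula, it remains to show that $\eps$ determines $(B,s)$.

Let $K_l$ be the set of linear functionals $u$ with $u(y_0)=1$, $u(y_i)\ge0$ for all $i$, and $u|_{L_l}=0$. These sets are determined by $\eps$, they increase with $l$, and $v\in K_j$. For $u\in K_j$ we have
$$ u(sa_{j+1})=|\lambda_0(a_{j+1})|+\sum_{i\in B}|\lambda_i(a_{j+1})|\,u(y_i)>0.$$
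It follows that $K_{j-1}=\emptyset$, so $j$ is the least index with $K_j\neq\emptyset$. Further, $s$ is the sign of $u(a_{j+1})$ on $K_j$, and $v$ is the unique minimizer of $u(sa_{j+1})$ on $K_j$. Since $B=\{i:v(y_i)=0\}$, the claim is proved.

Now let all $x_i$ and $a_i$ be independent with distribution $\phi$. For fixed $(B,s)$, we can identify $U_0$ with $x_0$, $U_1,\dots,U_j$ with the $x_i$, $i\in B$, further $U_{j+1},\dots,U_{d-1}$ with $a_{j+2},\dots,a_d$, and $U_d$ with $sa_{j+1}$. The remaining $x_i$ serve as $W_1,\dots,W_{N-1-j}$. Then $y_0=Y_0$ and $\{y_0,\dots,y_{N-1}\}=A_{N,j}$. Since $\phi$ is even, for $f\ge0$ we get
\begin{align*}
&\bE\big[f(x_0,\{x_0,\dots,x_{N-1}\})\,\big|\,\{x_0,\dots,x_{N-1}\}\mbox{ pointed}\big]\\
&\qquad=\frac{1}{C(N,d)}\sum_{(B,s)}\bE f(y_0,\{y_0,\dots,y_{N-1}\})=\sum_{j}\bP(J_N=j)\,\bE f(Y_0,A_{N,j}).
\end{align*}
This proves the first two assertions.

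The likelihood ratio of $J_{N+1}$ to $J_N$ is proportional to $N/(N-j)$ and hence increasing in $j$. That of $J_{N+1}$ to $J_N+1$ is proportional to $N/j$ for $j\le d-1$ and zero for $j=d$, hence decreasing. (The value $\infty$ is allowed, and only the union of the two supports matters.) Thus $J_{N+1}$ lies stochastically between $J_N$ and $J_N+1$. We realize all $J_N$ by evaluating their quantile functions at one uniform random variable. Then $J_{N+1}-J_N\in\{0,1\}$, so both $J_N$ and $N-1-J_N$ increase, and $A_N\subset A_{N+1}$.
\end{proof}

A $k$-subset of $A_N$, $N\ge d$, which is not a face of $A_N$ is not a face of $A_{N+1}$. We therefore obtain the following.

\begin{corollary}\label{C1}
If the functional $F$ is increasing under inclusion, then $F(C_N)$ is stochastically increasing in $N$. For $1\le k<d\le N$, the same is true for $\binom Nk-f_k(C_N)$. In particular, the probability $\bP\big(f_k(C_N)=\binom Nk\big)$ of $k$-neighborliness is decreasing in $N$.
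\end{corollary}

Examples for $F$ are the solid angle and the Grassmann angles. For later use, we show that the newest generator is almost uniformly distributed in the sample, as long as the conditioning is weak.

\begin{lemma}\label{L2}
Let $n>d$, and let $V_n$ be the element of $A_n\setminus A_{n-1}$ in Theorem $\ref{T1}$. If $0\le f\le1$, then
$$ \Big|\bE f(A_n,V_n)-\frac1n\,\bE\sum_{x\in A_n}f(A_n,x)\Big|\le\theta_n:=d\left(\frac1{P_{d,n}}-\frac1{P_{d,n-1}}\right).$$
\end{lemma}

\begin{proof}
Let $V$ be uniform in $A_n\setminus\{Y_0\}$. Given $A_n$, the vector $Y_0$ is uniform in $A_n$, hence so is $V$. Permuting $Y_1,\dots,Y_j$, or the $Z_i$, does not change the joint distribution of the vectors. Thus $(A_n,V_n)$ and $(A_n,V)$ are both mixtures of the distributions of $(A_{n,j},Y_j)$, $1\le j\le d-1$, and $(A_{n,j},Z_1)$, $0\le j\le d-1$. In either mixture, the components with index $j$ have total weight $\bP(J_n=j)$. The weights of $(A_{n,j},Y_j)$ are, respectively,
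$$ \bP(J_{n-1}=j-1,\,J_n=j)=\frac{P_{j,n-1}}{P_{d,n-1}}-\frac{P_{j,n}}{P_{d,n}}$$
and
$$\frac{j}{n-1}\,\bP(J_n=j)=\frac{P_{j,n-1}-P_{j,n}}{P_{d,n}}.$$
They differ by at most $\theta_n/d$. Summation over $j$ gives the assertion.
\end{proof}

For distributions of full support on the sphere, the existence of a nested coupling characterizes evenness.

\begin{proposition}\label{P1}
Let $\nu$ be a probability measure on the unit sphere which has full support and vanishes on linear hyperplanes. Define $C_N$ with $\nu$ in place of $\phi$. If these cones can be coupled so that $C_N\subset C_{N+1}$ for all $N$, then $\nu$ is even.
\end{proposition}

\begin{proof}
Suppose that $\nu$ is not even. A probability measure giving mass $1/2$ to all hemispheres is even (see \cite{RS04}). Hence there are a unit vector $u_0$ and $t>0$ such that $\alpha:=\nu(\{x:\langle x,u_0\rangle\ge-t\})<1/2$. Let $E_N$ be the event that every unit vector $u$ with $\langle\cdot,u\rangle\ge0$ on $C_N$ satisfies $\|u-u_0\|<t$. On $E_N$, all generators satisfy $\langle x,u_0\rangle\ge-t$. The conditioning event has probability at least $2^{-N}$, so $\bP(E_N)\le(2\alpha)^N\to0$.

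On the other hand, independent points with distribution $\nu$, conditioned on the hemisphere with center $u_0$, are almost surely dense in it. By compactness, $\bP(E_N)>0$ for some $N$. In a nested coupling the events $E_N$ increase, a contradiction.
\end{proof}

\section{Growth by the choice of signs}\label{sec4}

Theorem \ref{T1} uses $d+1$ vectors that are drawn in advance. We now show that a Cover--Efron sample can also be maintained without looking ahead.

\begin{theorem}\label{T2}
There is a rule, independent of $\phi$, which chooses $\eps_N\in\{-1,1\}$ on the basis of $\{\eps_1X_1,\dots,\eps_{N-1}X_{N-1}\}$, $X_N$ and an independent random number, such that $\{\eps_1X_1,\dots,\eps_NX_N\}$ is a Cover--Efron sample for every $N$.
\end{theorem}

In polar terms, random hyperplanes arrive one at a time, and whenever the current cell is cut, one of its two parts is kept. This can be done so that at each time, given the unordered set of hyperplanes present, the current cell is uniformly distributed among all cells.

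For ${\cal U}\subset\{-1,1\}^m$, let $e({\cal U})$ be the number of edges of the cube with both ends in $\cal U$. The VC dimension of $\cal U$ is the largest number of coordinates on which $\cal U$ realizes all sign patterns. We use the following theorem of \cite{RBR09}, which had been conjectured by Kuzmin and Warmuth. If $\cal U$ has VC dimension at most $l$, where $1\le l\le m$, then
\begin{equation}\label{4.1}
e({\cal U})\le m\,\frac{\sum_{j=0}^{l-1}\binom{m-1}{j}}{\sum_{j=0}^{l}\binom{m}{j}}\,|{\cal U}|.
\end{equation}
For $n\ge2$ we abbreviate
$$ m_n:=n\,\frac{C(n-1,d)}{C(n,d)}=\frac n2\cdot\frac{P_{d,n-1}}{P_{d,n}}\ge\frac n2 .$$

\begin{lemma}\label{L3}
Let $n\ge 2$. There is a measurable function $w(A,x)\in[0,1]$, defined for $|A|=n$ and $x\in A$, which vanishes if $A$ is not pointed and satisfies
\begin{align}
w(A,x)+w(A^x,-x)&=1&&\mbox{if $A\setminus\{x\}$ is pointed},\label{4.2}\\
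\sum_{x\in A}w(A,x)&=m_n&&\mbox{if $A$ is pointed}.\label{4.3}
\end{align}
\end{lemma}

\begin{proof}
For $n\le d$ take $w=1/2$. Let $n>d$, fix $x_1,\dots,x_n$, and let ${\cal T}\subset\{-1,1\}^n$ be the set of their pointed signings. Every pointed signing of $n-1$ of the vectors has one or two extensions in $\cal T$. Hence $\cal T$ has $C(n,d)-C(n-1,d)=C(n-1,d-1)$ edges in each direction, and
$$ e({\cal T})=\kappa|{\cal T}|,\qquad \kappa:=n-m_n=n\,\frac{C(n-1,d-1)}{C(n,d)}.$$
We show that $e({\cal U})\le\kappa|{\cal U}|$ for all ${\cal U}\subset{\cal T}$. Fix $i$. The vector $x_i$ and any $d$ other vectors satisfy a linear relation with nonzero coefficients. Neither the sign pattern of these coefficients nor its negative occurs in $\cal T$. So each of the two sets $\{\eps\in{\cal U}:\eps_i=\pm1\}$, regarded as a subset of $\{-1,1\}^{n-1}$, has VC dimension at most $d-1$. By (\ref{4.1}), at most $\frac{n-1}{n}\kappa|{\cal U}|$ edges of $\cal U$ have a direction different from $i$. Summing over $i$, we get $e({\cal U})\le\kappa|{\cal U}|$.

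By the max-flow min-cut theorem, each edge of $\cal T$ can therefore distribute a unit mass to its two ends so that no vertex receives more than $\kappa$. Since $e({\cal T})=\kappa|{\cal T}|$, each vertex receives exactly $\kappa$. For $\eps\in\cal T$ and $A=\{\eps_1x_1,\dots,\eps_nx_n\}$, let $1-w(A,\eps_ix_i)$ be the mass which $\eps$ receives from direction $i$; this mass is zero if $\cal T$ has no such edge at $\eps$. Then (\ref{4.2}) and (\ref{4.3}) hold.

To make $w$ well defined and measurable, we take the $x_i$ lexicographically positive and lexicographically ordered, and we fix one distribution of masses for each of the finitely many possible sets $\cal T$.
\end{proof}

Let $S$ and $A$ be Cover--Efron samples of sizes $n-1$ and $n$, and let $X$ have distribution $\phi$ and be independent of $S$. If $f$ is bounded and vanishes whenever its first argument is not pointed, then the exchangeability of $X_1,\dots,X_n$ gives
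\begin{equation}\label{4.4}
2\,\bE f(S\cup\{X\},X)=\frac{2}{P_{d,n-1}}\,\bE f(\{X_1,\dots,X_n\},X_n)=\frac1{m_n}\,\bE\sum_{x\in A}f(A,x).
\end{equation}

\begin{proof}[Proof of Theorem $\ref{T2}$]
Put $\eps_1=1$. Given $S$ and $X$ as above, let $V=X$ with probability $w(S\cup\{X\},X)$, and let $V=-X$ otherwise. By (\ref{4.2}), the evenness of $\phi$ and (\ref{4.4}), every bounded $g$ satisfies
\begin{equation}\label{4.5}
\bE g(S\cup\{V\},V)=2\,\bE (wg)(S\cup\{X\},X)=\bE\sum_{x\in A}\frac{w(A,x)}{m_n}\,g(A,x).
\end{equation}
By (\ref{4.3}), the set $S\cup\{V\}$ has the distribution of $A$. Induction completes the proof.
\end{proof}

\section{Convex functions of the quotient}\label{sec5}

The distribution of $Q_N$ depends in general on $\phi$, so there is no universal formula from which (\ref{1.2}) could be read off. The weights of Lemma \ref{L3} take the place of such a formula.

\begin{theorem}\label{T3}
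If $1\le k<d\le N$ and $\psi:[0,1]\to\R$ is increasing and convex, then
$$ \bE\psi\left(\frac{f_k(C_{N+1})}{\binom{N+1}{k}}\right)\le\bE\psi\left(\frac{f_k(C_N)}{\binom Nk}\right).$$
\end{theorem}

\begin{proof}
We may assume that $\psi(0)=0$. Put $n=N+1$ and
$$ h(A,x):=\psi(q(A,x))-(1-w(A,x))\,\psi(Q(A)).$$
This function vanishes if $A$ is not pointed. Suppose that $A\setminus\{x\}$ is pointed, and write $q=q(A,x)$, $q'=q(A^x,-x)$, $r=r(A,x)$. Since $r\le\min\{q,q'\}$, relation (\ref{2.3}) and convexity give
$$ \psi(Q(A\setminus\{x\}))=\psi(q+q'-r)\ge\psi(q)+\psi(q')-\psi(r).$$
By (\ref{2.4}), (\ref{4.2}) and the monotonicity of $\psi$,
$$ \psi(r)\le(1-w(A,x))\,\psi(Q(A))+(1-w(A^x,-x))\,\psi(Q(A^x)).$$
Together, these yield $\psi(Q(A\setminus\{x\}))\ge h(A,x)+h(A^x,-x)$. With $S$, $X$ and $A$ as in (\ref{4.4}), we conclude that
$$ \bE\psi(Q(S))\ge2\,\bE h(S\cup\{X\},X)=\frac1{m_n}\,\bE\sum_{x\in A}h(A,x).$$
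By Jensen's inequality, (\ref{2.2}) and (\ref{4.3}), the last sum is at least
$$ n\psi(Q(A))-(n-m_n)\psi(Q(A))=m_n\psi(Q(A)).\qedhere$$
\end{proof}

We remark that the theorem fails for general increasing $\psi$. Let $d=3$ and $k=1$. Four lines in general position divide the projective plane into four triangles and three quadrangles. Five such lines divide it into five triangles, five quadrangles and one pentagon. By polarity, for every $\phi$,
$$ \bP(Q_4\ge4/5)=\frac37<\frac6{11}=\bP(Q_5\ge4/5).$$

\section{Paths instead of expectations}\label{sec6}

The failure just observed disappears as $N\to\infty$, uniformly in all parameters. To show this, we combine the two growth rules.

\begin{theorem}\label{T4}
There is an absolute constant $c$ with the following property. For each $d$ and $\phi$, there are Cover--Efron samples $A_1\subset A_2\subset\cdots$ with $|A_n|=n$ such that, for all $1\le k<d\le N$, the quotients $Q_n=f_k(\pos A_n)/\binom nk$ satisfy
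$$ \bE\sup_{N\le m\le n}(Q_n-Q_m)\le c\,\frac{d^{1/4}}{N^{1/2}}\le\frac{c}{N^{1/4}}.$$
\end{theorem}

First we estimate the quantity
$$ \sigma^2(A):=\sum_{x\in A}\big(q(A,x)-Q(A)\big)^2 .$$

\begin{lemma}\label{L4}
If $A$ is a Cover--Efron sample of size $n>d$, then
$$ \bE\sigma^2(A)\le\left\{\begin{array}{ll}6\pi_n(1-\pi_n)&\mbox{if }n\le2d,\\[1mm] 4k\mu_n/n&\mbox{if }n>2d.\end{array}\right.$$
\end{lemma}

\begin{proof}
Let $A=\{x_1,\dots,x_n\}$ be fixed for the moment. Let $R$ be a uniform random subset of $\{1,\dots,n\}$ with $n-k$ elements, let ${\mathbb E}_R$ denote the corresponding expectation, and put $p=(n-k)/n$. Let $F_R$ be $1$ if $\{x_i:i\notin R\}$ is a face of $A$, and $0$ otherwise. Then
\begin{equation}\label{6.1}
\big(q(A,x_i)-Q(A)\big)_{i=1}^n=p^{-1}\,{\mathbb E}_R\big[F_R\,({\bf 1}_R-p{\bf 1})\big],
\end{equation}
where ${\bf 1}_R$ is the indicator vector of $R$ and ${\bf 1}=(1,\dots,1)$. The vectors ${\bf 1}_R-p{\bf 1}$ are orthogonal to $\bf 1$. Norms of their linear combinations can thus be computed by testing with unit vectors $u\perp{\bf 1}$, for which $\langle u,{\bf 1}_R-p{\bf 1}\rangle=u(R):=\sum_{i\in R}u_i$. Since ${\mathbb E}_R\,u(R)^2=\frac{k(n-k)}{n(n-1)}$, the Cauchy--Schwarz inequality gives
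$$ \sigma^2(A)\le\frac{nk}{(n-1)(n-k)}\,Q(A).$$
This settles the case $n>2d$.

For $n\le2d$, we replace $x_i$ by $\eps_ix_i$, with independent uniform signs. As a function of $\eps$, the indicator $F_R$ is even and depends only on the $\eps_i$ with $i\in R$. Its mean is $\pi_n$, by Schl\"afli's formula in the quotient space. Its Walsh expansion therefore has the form
$$ F_R=\pi_n+\sum_{|T|\ge2}b_R(T)\prod_{i\in T}\eps_i,\qquad\sum_{|T|\ge2}b_R(T)^2=\pi_n(1-\pi_n),$$
where $b_R(T)=0$ unless $T\subset R$. The constant term does not contribute to (\ref{6.1}). By Parseval's identity, the mean of $\sigma^2$ over the signs is
\begin{equation}\label{6.2}
p^{-2}\sum_{|T|\ge2}\big\|{\mathbb E}_R\big[b_R(T)({\bf 1}_R-p{\bf 1})\big]\big\|^2 .
\end{equation}
Fix $T$, distinct $i,j\in T$, and a unit vector $u\perp\bf 1$. The event $\{i,j\}\subset R$ has probability at most $p^2$. Given this event, $u(R)$ has mean $(u_i+u_j)k/(n-2)$, whose square is at most $2$. Its conditional variance is at most $(n-k-2)/(n-2)\le1$, by comparison with sampling with replacement. Hence
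$$ \big({\mathbb E}_R[b_R(T)u(R)]\big)^2\le3p^2\,{\mathbb E}_R\,b_R(T)^2,$$
and (\ref{6.2}) is at most $3\pi_n(1-\pi_n)$. Since $\phi$ is even, the same bound holds for $\bE\sigma^2(\{X_1,\dots,X_n\})$. Conditioning on an event of probability $P_{d,n}\ge1/2$ at most doubles it.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{T4}$]
We write $c$ for absolute constants which may change from line to line. Put $n_0:=2d-\lceil d^{3/4}\rceil\ge d$. Let $(A_n)$ be the Markov chain for which $(A_{n-1},A_n)$ is distributed as in Theorem \ref{T1} if $n\le n_0$, and as in Theorem \ref{T2} if $n>n_0$. It exists since the marginals agree, and it does not depend on $k$. Let $V_n$ be the element of $A_n\setminus A_{n-1}$. For $n>d$ we have
\begin{equation}\label{6.3}
Q_n-Q_{n-1}=\eta_n-\Lambda_n,
\end{equation}
where
$$ \eta_n:=Q_n-q(A_n,V_n),\qquad\Lambda_n:=Q_{n-1}-q(A_n,V_n)\ge0.$$
Put $\beta_n:=\bE[\eta_n\,|\,A_n]$. By the Markov property, $\beta_n=\bE[\eta_n\,|\,A_n,A_{n+1},\dots]$, so the $\eta_n-\beta_n$ are reverse martingale differences. We drop $\Lambda_n$ in (\ref{6.3}), apply Doob's $L^2$ inequality on a finite time interval, and let its right end tend to infinity. This gives
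\begin{equation}\label{6.4}
\bE\sup_{N\le m\le n}(Q_n-Q_m)\le4\Big(\sum_{n>N}\bE\eta_n^2\Big)^{1/2}+\sum_{n>N}\bE\beta_n^+ .
\end{equation}

Let $d<n\le n_0$. We apply Lemma \ref{L2} to $\eta_n^2$ and to $\frac12(1+{\bf 1}\{\beta_n>0\}\eta_n)$, regarded as functions of $(A_n,V_n)$. In view of (\ref{2.2}), we get
\begin{equation}\label{6.5}
\bE\eta_n^2\le\frac1n\,\bE\sigma^2(A_n)+\theta_n,\qquad\bE\beta_n^+\le2\theta_n .
\end{equation}

Let $n>n_0$. We show that
\begin{equation}\label{6.6}
\bE\eta_n^2\le\frac2n\,\bE\sigma^2(A_n),\qquad\bE\beta_n^+\le\frac{k}{n-k}\,(\mu_{n-1}-\mu_n).
\end{equation}
By (\ref{4.5}), given $A_n$, the vector $V_n$ equals $x\in A_n$ with probability $w(A_n,x)/m_n\le2/n$. This gives the first inequality. With the arguments $(A_n,x)$ omitted, (\ref{2.2}) and (\ref{2.4}) yield
$$ \beta_n=\frac1{m_n}\sum_{x\in A_n}(1-w)(q-Q_n)\le\frac kn\cdot\frac1{m_n}\sum_{x\in A_n}(1-w)(q-r),$$
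and the right side is nonnegative. To its expectation we apply (\ref{4.4}). Then we replace $X$ by $-X$ and use (\ref{4.2}), (\ref{2.3}) and (\ref{4.5}). With the arguments $(S\cup\{X\},X)$ omitted, the result is
$$ \bE\beta_n^+\le\frac{2k}n\,\bE[(1-w)(q-r)]=\frac{2k}n\,\bE[w\,(Q(S)-q)]=\frac kn\,\bE\Lambda_n .$$
By (\ref{6.3}), $\bE\Lambda_n\le\mu_{n-1}-\mu_n+\bE\beta_n^+$. This proves (\ref{6.6}).

It remains to sum these bounds. We use the inequality $\bP(\pm(\xi_m-m/2)\ge s)\le e^{-2s^2/m}$, $s\ge0$, from \cite{Oka58}. First,
$$ \sum_{d<n\le n_0}\theta_n=d\left(\frac1{P_{d,n_0}}-1\right)\le2d\,\bP(\xi_{n_0-1}\ge d)\le2d\,e^{-\sqrt d/4}\le\frac c{\sqrt d}.$$
Terms with $n\le n_0$ occur in (\ref{6.4}) only if $N<2d$, hence
\begin{equation}\label{6.7}
\sum_{N<n\le n_0}\theta_n\le c\,\frac{\sqrt d}N .
\end{equation}
Second, let $t\in\{0,\dots,d\}$. If $k\ge2t$, then (\ref{2.1}) gives $\mu_{2d-t}\le2\pi_{2d-t}\le2e^{-k^2/(16d)}$. Thus, for all $k$,
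\begin{equation}\label{6.8}
k\mu_{2d-t}\le2t+c\sqrt d .
\end{equation}
Third, $\pi_n=\bP(\tau>n-k-1)$, where $\tau$ is the time of the $(d-k)$th success in fair coin tossing. Its variance is $2(d-k)$. With an independent copy $\tau'$, we get
\begin{equation}\label{6.9}
\sum_{n>d}\pi_n(1-\pi_n)\le\bE(\tau-\tau')^+\le\sqrt{d-k}.
\end{equation}

Since $\mu_n$ is decreasing, Lemma \ref{L4} and (\ref{6.5})--(\ref{6.9}) give
$$ \sum_{n>N}\bE\eta_n^2\le c\,\frac{\sqrt d}N+\frac{12}N\sum_{n>d}\pi_n(1-\pi_n)+8k\mu_{2d}\sum_{n>N}\frac1{n^2}\le c\,\frac{\sqrt d}N .$$
For $n>n_0$ we have $n\ge(2-2^{-1/4})d$ and hence $n-k\ge n/8$. Therefore,
$$ \sum_{n>N}\bE\beta_n^+\le c\,\frac{\sqrt d}N+\frac{8k\mu_{n_0}}N\le c\,\frac{d^{3/4}}N\le c\,\frac{d^{1/4}}{N^{1/2}}.$$
Now (\ref{6.4}) yields the assertion.
\end{proof}

We do not know the best exponent in (\ref{1.3}). For the distributions of the quotients, Theorem \ref{T4} has the following consequence, in which ${\sf W}$ denotes the $L^1$ Wasserstein distance.

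\begin{corollary}\label{C2}
Let $1\le k<d\le N\le M$. For $t\in\R$ and $s>0$,
$$ \bP(Q_M>t+s)\le\bP(Q_N>t)+\frac{c}{sN^{1/4}}.$$
Moreover,
$$ 0\le{\sf W}(Q_N,Q_M)-(\mu_N-\mu_M)\le\frac{2c}{N^{1/4}}.$$
\end{corollary}

\begin{proof}
In the coupling of Theorem \ref{T4}, use Markov's inequality and the identity $|Q_M-Q_N|=Q_N-Q_M+2(Q_M-Q_N)^+$. The lower bound holds since $\bE|Q_N-Q_M|\ge\mu_N-\mu_M$ in every coupling.
\end{proof}

Thus the distance between the two distributions is asymptotically independent of $\phi$. Suppose that $d\to\infty$, with $k$, $\phi$ and $N\le M$ depending on $d$. If $Q_N$ and $Q_M$ converge in distribution, then their limits are stochastically ordered. If $\mu_N-\mu_M\to0$, then either both have the same limit distribution or neither has one. By the limit theorems of \cite{HS20,HS21}, the latter situation occurs when $k$ is fixed and $d/N$ and $d/M$ have the same limit. It also occurs at the threshold, when $d/N$ and $d/M$ tend to $\delta\in(1/2,1)$ and $(N-2d+k)/\sqrt d$ and $(M-2d+k)/\sqrt d$ have the same finite limit.

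Finally, we remark that Theorem \ref{T4} cannot be deduced from (\ref{1.1}) and a law of large numbers. Let $\phi$ be the distribution of $\pm(1,t,\dots,t^{d-1})$, with $t$ uniform in $[0,1]$ and an independent uniform sign. Order a sample by the values of $t$. It is pointed if and only if its signs change at most $d-1$ times. If they change at most $d-3$ times, then it stays pointed after any single sign is reversed, so that each generator is a face. Hence, for $k=1$ and $d/N\to\delta\in(0,1/2)$,
$$ \bP(Q_N=1)\ge\frac{C(N,d-2)}{C(N,d)}\to\left(\frac{\delta}{1-\delta}\right)^2>0,$$
whereas $\mu_N\to2\delta<1$ by \cite{HS20}.

\end{document}
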